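# Adaptivity without independence: I.i.d. & adversarial single-copy learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learners that measure one copy of a $d$-dimensional quantum state at a time and choose each measurement from the earlier outcomes. Their guarantees usually require identical copies. Non-adaptive learners are known to extend to arbitrary sources at a cost polylogarithmic in $d$, while the known general reduction for adaptive learners is polynomial in $d$. This leads to our question: *Can every adaptive learner be made robust to a non-i.i.d. source, and at what price?* When the copies can be shuffled, we show that a $k$-copy learner for any task extends with $O(k^2\log d)$ copies at fixed accuracy, and that the square is necessary. Our main results concern copies that must be measured on arrival. There, no such reduction exists for nonlinear targets. For estimating $M$ observables of the time-averaged state, we give a black-box reduction that uses $O(k\min\{\log M,\,k\log d\})$ copies, and we prove that it is optimal up to constants in the worst case. A nearly quadratic loss occurs even when the sequence of states is fixed in advance.

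## 1 Introduction

In single-copy learning, a *source* emits quantum systems and a *learner* measures them one by one. The learner is *adaptive* if its measurements depend on earlier outcomes. Adaptivity is used for tomography in infidelity (Chen et al., 2023) and for instance-optimal shadow tomography (Chen, Gong, and Zhou, 2026). It also matters in the classical special case of samples seen through restricted queries. With threshold queries on an alphabet of size $d$, for example, it reduces the cost of locating a point mass from order $d$ to order $\log d$.

An adaptive learner relies on early copies to decide how to measure late ones. This is fragile, because real sources drift and may react to the experiment. By the time the learner knows which measurement it needed, the copies on which it needed it may be gone.

**Our contributions.** Consider any adaptive learner that needs $k$ i.i.d. copies.

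- With random access to the copies, $O(k^2\log d)$ systems in an arbitrary joint state suffice for every task, at fixed accuracy and confidence. The square is necessary (Theorems 1 and 2).
- When copies are measured on arrival, a quadratic function of the average state can have $k=O(1)$ and yet require $\Omega(\sqrt d)$ copies (Proposition 3).
- For $M$ observables, $O(k\log M)$ copies from an adversarial source suffice, with nearly unchanged accuracy (Theorem 6). For any compact family of observables, $O(k^2\log d)$ copies suffice, with a constant-factor loss in accuracy (Corollary 7).
- The smaller of these two bounds is optimal up to constants whenever $d$ is at least a fixed polynomial in $k$ (Theorem 5). Even an oblivious source can force $\tilde\Omega(k^2)$ copies in dimension $\mathrm{poly}(k)$ (Theorem 4).

Our reductions use only measurements that the original learner uses. They therefore preserve restrictions such as local measurements, one-bit queries, or local privacy.

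**Related work.** Fawzi, Kueng, Markham, and Oufkir (2024) gave general reductions from i.i.d. to non-i.i.d. learning with random access. Their overhead is polynomial in $d$ in general and polylogarithmic in $d$ for non-adaptive single-copy learners. Theorem 1 removes the non-adaptivity condition, and Theorem 2 shows that the single-copy condition cannot be removed.

The sequential model is that of Zambrano (2026a,b) and Navarro and Zambrano (2026), who analyze least-squares tomography, classical shadows, and certification. Their guarantees concern specific estimators. Classically, Meister and Nietert (2021) and Okoroafor et al. (2023) study threshold queries on adversarial sequences. The latter match the i.i.d. rate with a method tailored to thresholds, which is sharper than our general bound in that case. We know of no earlier reduction for arbitrary adaptive learners in the sequential model. We credit the techniques we use next to each result.

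## 2 Problem formulation for i.i.d. and adversarial sources

Let $\mathcal D$ be the set of $d\times d$ density matrices, with $d\ge2$. A *problem* consists of a nonempty compact convex set $\mathcal S\subseteq\mathcal D$ and a nonempty compact set $\mathcal O$ of Hermitian matrices. We write $O(\rho)=\operatorname{tr}(O\rho)$ and $\|X\|_{\mathcal O}=\max_{O\in\mathcal O}|O(X)|$. A finite $\mathcal O$ gives shadow tomography, and a general $\mathcal O$ gives estimation in an arbitrary seminorm.

A *measurement* is a measure $\nu$ on $\mathcal D$ with $\int E\,d\nu(E)=I$. On the state $\rho$, its outcome $E$ has density
$$p_\rho(E)=\operatorname{tr}(E\rho)\in[0,1]$$
with respect to $\nu$. Every POVM has this form after normalizing its effects, up to randomness that does not depend on $\rho$. Learners may be randomized, and all strategies are measurable.

> **Protocol.** For $t=1,\dots,n$:
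>
> ▸ The source chooses $\rho_t\in\mathcal S$.
>
> ▸ The learner chooses a measurement, using fresh coins that the source has not seen.
>
> ▸ The measurement is applied to $\rho_t$, and both parties see the outcome $E_t$.
>
> The learner then returns an estimate $\hat o_O$ of $O(\bar\rho_n)$ for each $O\in\mathcal O$, where $\bar\rho_n=\frac1n\sum_t\rho_t$.

**Adversarial case.** An *adversarial* source chooses $\rho_t$ from the entire past and its own randomness. This covers entangled sources, with $\rho_t$ the conditional state of system $t$. An *oblivious* source fixes $\rho_1,\dots,\rho_n$ in advance.

**I.i.d. case.** An *i.i.d.* source emits the same unknown $\rho\in\mathcal S$ in every round.

**Notions of complexity.** Let $N_{\rm iid}(\varepsilon)$ be the least $n\ge1$ for which some learner achieves $\sup_O|\hat o_O-O(\bar\rho_n)|\le\varepsilon$ with probability at least $2/3$ on every i.i.d. source. Define $N_{\rm obl}$ and $N_{\rm adv}$ in the same way, so that $N_{\rm iid}\le N_{\rm obl}\le N_{\rm adv}$. Throughout, $C$ denotes an absolute constant.

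## 3 Random access to the copies: Repeating the learner is enough

We first treat the model of Fawzi et al. (2024). The learner receives $N$ systems in an arbitrary joint state. After a random permutation, which is then forgotten, this state is permutation invariant. The learner measures some of the first $N-1$ systems and makes a prediction about $\rho_{\rm test}$, the state of system $N$ conditional on the transcript.

A *task* assigns to each state a set of acceptable predictions. A prediction *succeeds with slack* $\varepsilon$ if it is acceptable for some $\sigma$ with $\|\sigma-\rho_{\rm test}\|_1\le\varepsilon$.

Given a learner $\mathcal A$ and an integer $B$, the learner **Repeat** draws $J$ uniformly from $\{1,\dots,B\}$. It runs $\mathcal A$ on $J$ fresh blocks of systems and returns the last prediction.

**Theorem 1 (Upper bound with random access).** *Let $\mathcal A$ be an adaptive single-copy learner that, for every $\sigma\in\mathcal D$, makes an acceptable prediction from $k$ copies of $\sigma$ with probability at least $1-\delta$. On any permutation-invariant state of $N=kB+1$ systems, Repeat succeeds with slack $\varepsilon$ except with probability*
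$$2\delta+\Big(k+\frac2{\varepsilon^2}\Big)\frac{\log d}{B}.$$

**Sketch of the proof** *(full proof in Appendix A)*: All unmeasured systems have the same conditional state, whose expected entropy can fall by at most $\log d$. During a typical block this state barely moves, so the block looks i.i.d. This is the entropy argument behind the de Finetti theorems of Brandão and Harrow (2013) and Li and Smith (2015), applied to the learner's own measurements.

**Theorem 2 (Lower bound with random access).** *Consider the task of estimating $\operatorname{tr}\rho^2$ within $1/10$. Any learner that succeeds with slack $1/20$ and probability $2/3$ on every permutation-invariant state needs $N\ge d$, even with collective measurements.*

The proof is also in Appendix A. On i.i.d. copies, this task takes $k=O(\sqrt d)$ single-copy measurements (Anshu, Landau, and Liu, 2022), so the square in Theorem 1 is necessary. It takes only $O(1)$ swap tests, so no reduction polylogarithmic in $d$ can cover two-copy learners.

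## 4 The challenge of a sequential source

We now return to the protocol of Section 2.

**Does the previous solution apply?** No. Shuffling requires storing the copies. Without it, one block of rounds need not say anything about the others.

**Which targets can we hope for?** Let $Q\ge2$ be a power of two and let $\mathcal P$ be the set of $Q^2-1$ nonidentity Pauli matrices on $\mathbb C^Q$. On $\mathbb C^Q\oplus\mathbb C^{\mathcal P}$, define
$$T(\rho)=\sum_{P\in\mathcal P}\langle P|\rho|P\rangle\,\operatorname{tr}\big((P\oplus0)\rho\big).$$

**Proposition 3 (No reduction for nonlinear targets).** *An adaptive learner estimates $T(\rho)$ within $\varepsilon$, with probability $2/3$, from $O(1/\varepsilon^2)$ i.i.d. copies. For $2\le n<Q/9$, no learner estimates $T(\bar\rho_n)$ within $1/10$ with probability $2/3$ on every oblivious source.*

**Sketch of the proof** *(full proof in Appendix C)*: The first half of the stream hides a bit in a Pauli observable, and the second half names that observable. This follows the two-phase lower bound of Abbasi-Yadkori et al. (2018) for best-arm identification, where a late phase makes an undersampled arm decisive.

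We therefore turn to linear targets.

**Is robustness free for linear targets?** For full tomography in trace norm, it is free up to logarithms (Zambrano, 2026a). In general it is not, even with no promise on the states.

**Theorem 4 (Lower bound for oblivious sources).** *Let $\varepsilon\in(0,1)$, let $Q\ge512$ be a power of two, and let $1\le m\le Q$ be an integer. There are at most $(2Q^2)^m$ observables of norm one, in dimension $O(m^2Q\log Q/\varepsilon^2)$, such that with $\mathcal S=\mathcal D$,*
$$N_{\rm iid}(\varepsilon)\le C\varepsilon^{-4}Q\log Q
\qquad\text{and}\qquad
N_{\rm obl}(1/10)\ge\frac{mQ}{450}.$$

Taking $m=Q$ gives a quadratic separation up to logarithms.

**Sketch of the proof** *(full proof in Appendix C)*: There are $m$ phases. Each hides one bit under a fresh Pauli key and carries a quantum fingerprint (Buhrman et al., 2001) of all earlier keys. An i.i.d. learner first reads the fingerprints and then uses the keys on new copies. A sequential learner receives each key only after its phase is over, and pays order $Q$ for every bit. The main work is to give an i.i.d. learner that succeeds on *all* states, including mixtures of many key sequences.

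**Theorem 5 (Lower bound for adversarial sources).** *Let $\varepsilon\in(0,1)$, and let $k\ge1$, $M\ge2$, and $d\ge(600k/\varepsilon^2)^6$ be integers. There is a problem in dimension $d$ with at most $M$ observables, each taking values in $[0,1]$ on $\mathcal S$, such that*
$$N_{\rm iid}(\varepsilon)\le C\varepsilon^{-3}k
\qquad\text{and}\qquad
N_{\rm adv}(1/5)\ge\frac{k}{72}\min\{\log_2M,\;k\log_2d\}.$$

**Sketch of the proof** *(full proof in Appendix D)*: The source walks down a binary tree and reveals its next step with probability $1/k$ in each round. The learner cannot tell whether that step was fixed beforehand or chosen when revealed, but the two cases have different average states. Trees separate sequential from i.i.d. laws of large numbers for the same reason (Rakhlin, Sridharan, and Tewari, 2015; Alon et al., 2021). Our addition is a hash of the current node. It fits a tree of depth $k\log d$ into $d$ symbols while keeping the i.i.d. cost of order $k$.

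## 5 A black-box robust learner for i.i.d. & adversarial sources

Let $\mathcal A$ be an i.i.d. learner that uses $k$ copies and has accuracy $\varepsilon$. For a known state $\sigma$, we can simulate $\mathcal A$ without using any real copies. We take two things from this simulation.

- Let $c_O(\sigma)$ be the smallest median of its estimate for $O$.
- Let $\mu_\sigma=\frac1k\sum_{s=1}^k\mathbb E_\sigma[\nu_s]$, where $\nu_s$ is its $s$-th measurement.

To perform $\mu_\sigma$, we draw $s$ uniformly, simulate $s-1$ steps, and apply the next measurement to the real copy. Under this measurement, the squared Hellinger distance from $\rho$ to $\sigma$ is
$$H_\sigma(\rho)=1-\int\sqrt{p_\rho p_\sigma}\,d\mu_\sigma.$$

Suppose that $|\mathcal O|=M$, and let $\mathcal F$ index the $2M$ signed functionals $f(\rho)=\pm O(\rho)$. Fix $\rho^\circ$ in the relative interior of $\mathcal S$, and set
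$$\eta=\frac1{6000k\varepsilon},\qquad\gamma_t=\frac1{(t+1)^2}.$$

> **Rehearse.** Start with uniform weights $w_1$ on $\mathcal F$. For $t=1,2,\dots$:
>
> ▸ Find states $\sigma_t$ and $(\sigma_t^f)_{f\in\mathcal F}$ such that
> $$\sigma_t=(1-\gamma_t)\sum_fw_t(f)\sigma_t^f+\gamma_t\rho^\circ,\qquad
> \sigma_t^f\in\operatorname*{argmax}_{\rho\in\mathcal S}\big\{\eta f(\rho)-2H_{\sigma_t}(\rho)\big\}.\tag{1}$$
>
> ▸ Measure the incoming copy with $\mu_{\sigma_t}$ and observe $E_t$.
>
> ▸ Update $w_{t+1}(f)\propto w_t(f)\,p_{\sigma_t^f}(E_t)$.
>
> After any round $n$, return $\hat o_O=\frac1n\sum_{t\le n}c_O(\sigma_t)$.

**Theorem 6 (Upper bound for Rehearse).** *Suppose that, for each $\rho\in\mathcal S$ and each $O\in\mathcal O$, the learner $\mathcal A$ estimates $O(\rho)$ within $\varepsilon$ from $k$ i.i.d. copies with probability at least $2/3$. Then (1) always has a solution. On every adversarial source, with probability at least $1-\delta$, simultaneously for all $n\ge1$,*
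$$\max_{O\in\mathcal O}|\hat o_O-O(\bar\rho_n)|\le\varepsilon\Big(1+\frac{9000\,k\log(4M/\delta)}{n}\Big).$$

**Sketch of the proof** *(full proof in Appendix E)*: Since $\mathcal A$ is correct, its measurements on $\sigma$ must detect every state for which its median answer on $\sigma$ is wrong. Each $f$ proposes an alternative $\sigma_t^f$ that raises $f$ while remaining hard to detect. By the optimality of this alternative, the weight of $f$ tends to grow whenever we underestimate $f(\rho_t)$, whatever $\rho_t$ is. The weight can grow by a factor of at most $2M$, which bounds the cumulative error.

This argument builds on exploration by optimization (Lattimore and Szepesvári, 2020), particularly its Hellinger-based version for adversarial regret (Foster et al., 2022). Its one-round test is of the kind used by Juditsky and Nemirovski (2009). Here the exploration comes from a black-box i.i.d. learner, and the guarantee concerns the time average.

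**Corollary 7.** *Let $\mathcal O$ be any compact family and let $k=N_{\rm iid}(\varepsilon)$. Given $n\ge9000k\,(2k\log d+\log(9/\delta))$ copies from an adversarial source, a learner can return a state $\hat\rho$ with $\|\hat\rho-\bar\rho_n\|_{\mathcal O}\le11\varepsilon$ with probability at least $1-\delta$. Consequently, with $M=|\mathcal O|\le\infty$,*
$$N_{\rm adv}(11\varepsilon)\le Ck\min\{\log(2M),\;k\log d\}.$$

The proof is in Appendix E. Theorem 5 with $\varepsilon=1/55$ shows that this bound is optimal up to constants for all $k$, all $M\ge2$, and all $d\ge(Ck)^6$.

## 6 Possible extensions

**Computation.** Our bounds count copies. We do not give an efficient way to solve (1), even when $\mathcal A$ is efficient.

**Oblivious sources.** Theorem 4 matches Theorem 6 up to logarithms when $\log M$ is at most of order $k$. The sharp lower bound of Theorem 5 uses an adversarial source and a proper subset $\mathcal S$. We have not determined the oblivious price for larger $M$.

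**Other losses.** Proposition 3 excludes general nonlinear targets, but a reduction may still exist for jointly convex losses.

## Appendix A. Random access

**Proof of Theorem 1.** Imagine running all $B$ blocks, and let $\sigma_t$ be the conditional state of system $N$ after $t$ measurements. By permutation invariance, it is also the conditional state of the next system to be measured.

The sequence $(\sigma_t)$ is a martingale. Write $D$ for quantum relative entropy and $\mathrm{Ent}$ for von Neumann entropy. For $s\le t$, the martingale property gives
$$\mathbb E\,D(\sigma_t\|\sigma_s)=\mathbb E\,\mathrm{Ent}(\sigma_s)-\mathbb E\,\mathrm{Ent}(\sigma_t)\ge0.$$
Let $\Delta_j$ be the decrease in expected entropy during block $j$. Then $\sum_j\Delta_j\le\log d$.

Fix $j$ and put $s=(j-1)k$. Let $\mathbb P$ be the law of the transcript through block $j$. Let $\mathbb P'$ be its law when that block instead receives i.i.d. copies of $\sigma_s$. By the chain rule and data processing,
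$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_{i=0}^{k-1}\mathbb E\,D(\sigma_{s+i}\|\sigma_s)\le k\Delta_j.$$
Let $G$ be the event that the block's prediction is unacceptable for $\sigma_s$, so that $\mathbb P'(G)\le\delta$. The Donsker–Varadhan inequality gives
$$\mathbb P(G)\le k\Delta_j+\log\mathbb E'e^{\mathbf 1_G}\le k\Delta_j+2\delta.$$
By the quantum Pinsker inequality and Markov's inequality, $\|\sigma_{s+k}-\sigma_s\|_1>\varepsilon$ has probability at most $2\Delta_j/\varepsilon^2$. When $J=j$, we have $\rho_{\rm test}=\sigma_{s+k}$. Adding the two bounds and averaging over $j$ proves the claim. ∎

**Proof of Theorem 2.** Since $|\operatorname{tr}\rho^2-\operatorname{tr}\sigma^2|\le2\|\rho-\sigma\|_1$, a successful prediction is within $1/5$ of $\operatorname{tr}\rho_{\rm test}^2$. On $\psi^{\otimes N}$ with $\psi$ pure, the prediction must therefore be at least $4/5$ with probability at least $2/3$. By linearity, the same holds on the Haar mixture
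$$\int\psi^{\otimes N}d\psi=\Pi_N/D_N.$$
Here $\Pi_N$ projects onto the symmetric subspace, and $D_N=\binom{N+d-1}{N}$.

We have $\Pi_N\preceq\Pi_{N-1}\otimes I$. For any effect $F$ on the first $N-1$ systems and any unit vector $v$, the conditional state on the mixture thus satisfies
$$v^*\rho_{\rm test}v=\frac{\operatorname{tr}((F\otimes vv^*)\Pi_N)/D_N}{\operatorname{tr}(F\Pi_{N-1})/D_{N-1}}\le\frac{N}{N+d-1}.$$
If $N\le d-1$, its purity is at most $1/2$. Success then requires a prediction of at most $7/10$, which has probability at most $1/3$. ∎

## Appendix B. Two tools for the separations

The first lemma uses the Pauli second-moment calculation familiar from single-copy lower bounds (Chen et al., 2021).

**Lemma 8 (A key revealed too late).** *Let $\theta,P,b$ be independent, with $P$ uniform on $\mathcal P$ and $b$ uniform on $\{\pm1\}$. Suppose that the source emits $V\frac{I+bP/2}{Q}V^*$ in $n_0$ fixed consecutive rounds. Suppose that the isometry $V$ and all earlier states are functions of $\theta$, and that all later states are functions of $(\theta,P)$. Then every guess $\hat b\in[-1,1]$ computed from the transcript and $(\theta,P)$ satisfies*
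$$\mathbb E[\hat bb]\le\sqrt{n_0/Q}.$$

**Proof.** Let $\mathbb P$ be the joint law of $(\theta,P,b)$ and the transcript. Let $\mathbb P_0$ be this law when the $n_0$ states are replaced by $VV^*/Q$. Under $\mathbb P_0$, the guess is independent of $b$. Moreover, under $\mathbb P_0$ the measurements in these $n_0$ rounds are independent of $(P,b)$ given $\theta$.

Fix $\theta$ and one such measurement $\nu$, and put $F=V^*EV$. The two outcome densities are $p_0=\operatorname{tr}F/Q$ and $p=p_0+b\operatorname{tr}(FP)/(2Q)\ge p_0/2$. Hence
$$\mathrm{KL}(p_0\|p)\le\int\frac{(p-p_0)^2}{p}\,d\nu\le\int\frac{\operatorname{tr}(FP)^2}{2Q\operatorname{tr}F}\,d\nu.$$
Orthogonality of the Pauli matrices gives
$$\sum_{P\in\mathcal P}\operatorname{tr}(FP)^2=Q\operatorname{tr}F^2-(\operatorname{tr}F)^2\le(Q-1)(\operatorname{tr}F)^2.$$
Since $\int\operatorname{tr}F\,d\nu=Q$, the divergence averaged over $P$ is at most $1/(2(Q+1))$.

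By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P)\le n_0/(2Q)$. Pinsker's inequality then gives $\mathbb E[\hat bb]\le2\,\mathrm{TV}(\mathbb P,\mathbb P_0)\le\sqrt{n_0/Q}$. ∎

The second lemma is used by our i.i.d. learners. Consider the tree of words of length at most $m$ over a finite alphabet. For a leaf $\kappa$, let $\kappa_{\le j}$ be its prefix of length $j$. Give each internal node $u$ a weight $w(u)\ge0$, and put
$$W(\kappa,j)=\sum_{i=j}^{m-1}w(\kappa_{\le i}).$$
Given a nonempty list of leaves, let $j(\kappa)$ be the length of the longest prefix that $\kappa$ shares with a listed leaf.

**Lemma 9 (A short list of paths).** *Let $\alpha\in(0,1)$, and suppose that every union of at most $4/\alpha$ root-to-leaf paths has weight at most $2$. From estimates of all the $W(\kappa,j)$ within $\alpha$, one can find a list of at most $\lceil2/\alpha\rceil$ leaves such that $W(\kappa,j(\kappa)+1)\le3\alpha$ for every leaf $\kappa$.*

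**Proof.** Start with any leaf. While the estimate of some $W(\kappa,j(\kappa)+1)$ exceeds $2\alpha$, add $\kappa$. Each addition increases the weight of the union by more than $\alpha$. After $\lceil2/\alpha\rceil$ additions, at most $4/\alpha$ paths would have weight above $2$. So the procedure stops earlier, and the conclusion holds when it stops. ∎

In applications we cap the list at this size, in case the estimates are wrong. We also use the following standard facts.

- **Classical shadows** (Huang, Kueng, and Preskill, 2020). Measuring in a random basis gives, for every Hermitian $A$, an unbiased estimate of $\operatorname{tr}(A\rho)$ with variance at most $3\operatorname{tr}A^2$.
- **Median of means.** For $v\ge1$, the means of $K$ variables of variance at most $v$ can all be estimated within $\alpha$, with probability $0.9$, from $O(v\log(2K)/\alpha^2)$ joint samples.
- **Uniform convergence.** For a class of VC dimension at most $v\ge1$, $O((v+\log(1/\delta))/\alpha^2)$ samples estimate all its probabilities within $\alpha$, with probability $1-\delta$.

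## Appendix C. Lower bounds for oblivious sources

**Proof of Proposition 3.** Measure one copy in the standard basis. If the outcome is a label $P$, measure $P\oplus0$ on a second copy and record the result. Otherwise record zero. On i.i.d. copies, this is an unbiased estimate of $T(\rho)$ with values in $[-1,1]$. Averaging proves the first claim.

For the second claim, draw $(P,b)$ uniformly. Emit $\frac{I+bP/2}{Q}\oplus0$ for $\lfloor n/2\rfloor$ rounds and $|P\rangle\langle P|$ afterward. Then
$$T(\bar\rho_n)=b\,\frac{\lfloor n/2\rfloor\lceil n/2\rceil}{2n^2},$$
which has absolute value at least $1/9$. The sign $\hat b$ of a successful learner's estimate would satisfy $\mathbb E[\hat bb]\ge1/3$. Lemma 8 then forces $n\ge Q/9$. ∎

**Proof of Theorem 4.** *Construction.* Put $\alpha=\varepsilon/5$ and take the tree with leaves $\mathcal P^m$. Assign to the internal nodes unit vectors $h_u\in\mathbb C^{d'}$ whose pairwise inner products have absolute value at most $\alpha/4$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $d'=O(m\log Q/\alpha^2)$.

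For a node $u$ of depth $j\in\{0,\dots,m-1\}$, let $\Pi_u=|j\rangle\langle j|\otimes h_uh_u^*$. On $\mathbb C^m\otimes\mathbb C^{d'}\otimes\mathbb C^Q$, define
$$O_{\kappa,s}=\sum_{j=0}^{m-1}s_j\,\Pi_{\kappa_{\le j}}\otimes\kappa_{j+1},\qquad\kappa\in\mathcal P^m,\ s\in\{\pm1\}^m.$$
Each observable is block diagonal and has norm one.

*The i.i.d. learner.* Fix any state $\rho$, and let $w(u)=\operatorname{tr}((\Pi_u\otimes I)\rho)$. The Gram matrix of at most $4/\alpha$ of the vectors $h_u$ has norm at most $2$. Applying this at each depth verifies the hypothesis of Lemma 9. The learner has three stages, each on fresh copies and each with failure probability at most $0.1$.

1. Measure the depth register, then take a classical shadow of the second register. Given depth $i$, estimate $W(\kappa,j)$ by the shadow estimate of $h_{\kappa_{\le i}}h_{\kappa_{\le i}}^*$ if $i\ge j$, and by zero otherwise. This is unbiased and has second moment at most $4$. So $O(m\log Q/\alpha^2)$ copies estimate all the $W(\kappa,j)$ within $\alpha$. Form the list of Lemma 9.

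2. For each listed leaf $\lambda$, measure the depth $i$ and then the observable $h_{\lambda_{\le i}}h_{\lambda_{\le i}}^*\otimes\lambda_{i+1}$. By Hoeffding's inequality and a union bound, $O((m+\log(1/\alpha))/\alpha^2)$ copies per leaf estimate
$$\sum_is_i\operatorname{tr}\big((\Pi_{\lambda_{\le i}}\otimes\lambda_{i+1})\rho\big)$$
within $\alpha$ for all $s\in\{-1,0,1\}^m$.

3. Use classical shadows to estimate $\Pi_u\otimes P$ within $\alpha$, for every internal node $u$ on a listed path and every $P\in\mathcal P$. These observables have squared Frobenius norm $Q$, so $O(Q\log(mQ/\alpha)/\alpha^2)$ copies suffice.

Now split $O_{\kappa,s}$ at depth $j(\kappa)$. The earlier terms coincide with those of a listed leaf, so Stage 2 estimates their sum. Stage 3 estimates the term at depth $j(\kappa)$, if there is one. The later terms contribute at most $W(\kappa,j(\kappa)+1)\le3\alpha$ in absolute value, and we drop them. The total error is at most $5\alpha=\varepsilon$. Since $m\le Q$, the total cost is $O(\varepsilon^{-4}Q\log Q)$.

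*The oblivious source.* Draw $\kappa\in\mathcal P^m$ and $b\in\{\pm1\}^m$ uniformly. Divide the rounds into consecutive phases $j=0,\dots,m-1$ of lengths $n_j\le\lceil n/m\rceil$. In phase $j$, emit
$$\Pi_{\kappa_{\le j}}\otimes\frac{I+b_j\kappa_{j+1}/2}{Q}.$$
Then $O_{\kappa,s}(\bar\rho_n)=\frac12\sum_j\frac{n_j}{n}s_jb_j$.

Given $\kappa$ and the learner's output, let $\hat s$ maximize the estimate of $O_{\kappa,s}$ over $s$. If all estimates are within $1/10$, then $\sum_j\frac{n_j}n\hat s_jb_j\ge3/5$. Success with probability $2/3$ therefore implies
$$\sum_j\frac{n_j}{n}\,\mathbb E[\hat s_jb_j]\ge\frac23\cdot\frac35-\frac13=\frac1{15}.$$

Apply Lemma 8 to phase $j$, with $\theta$ consisting of all coordinates of $(\kappa,b)$ except $\kappa_{j+1}$ and $b_j$. It gives $\mathbb E[\hat s_jb_j]\le\sqrt{\lceil n/m\rceil/Q}$. Thus $\lceil n/m\rceil\ge Q/225$. Since $Q\ge512$, we get $n\ge mQ/450$. ∎

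## Appendix D. Lower bound for adversarial sources

**Proof of Theorem 5.** *Parameters.* Put $\alpha=\varepsilon/6$ and
$$\ell=\min\{\lfloor\log_2M\rfloor,\lfloor\tfrac16\log_2d\rfloor\},\qquad
r=\min\{k,\lfloor(\log_2M)/\ell\rfloor\},\qquad q=2^\ell,\qquad m=r\ell.$$
Whenever $\log_2M\ge2\ell$, we have $\ell=\lfloor\frac16\log_2d\rfloor$, and hence $q\ge d^{1/6}/2\ge8k/\alpha^2$. Considering the two possible values of $r$ gives
$$\tfrac1{12}\min\{\log_2M,k\log_2d\}\le m\le\log_2M,\qquad q\ge8(r-1)/\alpha^2.\tag{2}$$

*Construction.* All states are diagonal, so we describe them as distributions. Take the binary tree of depth $m$. Cut an internal node $u$ of depth $j$ into complete $\ell$-bit blocks $u^{(1)},u^{(2)},\dots$ and a remainder $\mathrm{rem}(u)$. View the blocks as elements of $\mathbb F_q$, and define
$$C_u=\Big\{\Big(j,\ \mathrm{rem}(u),\ a,\ \sum_{i\le\lfloor j/\ell\rfloor}u^{(i)}a^{i-1}\Big):a\in\mathbb F_q\Big\}.$$

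For $y\in\{0,1\}$, the state $\rho_{u,y}$ has two independent parts. Its *public symbol* is uniform on $C_u$. Its *label* is $y$ with probability $1/k$ and is erased otherwise. The alphabet has size at most $3mq^3\le3kq^4\le d$.

Let $\mathcal S$ be the convex hull of these states. For each of the $2^m\le M$ leaves $\kappa$, let
$$O_\kappa=k\sum_{j=0}^{m-1}\mathbf 1\{\text{public symbol}\in C_{\kappa_{\le j}},\ \text{label}=\kappa_{j+1}\}.$$
Under every $\rho\in\mathcal S$, erasure has probability $1-1/k$ and is independent of the public symbol. Thus $O_\kappa(\rho)$ is a probability conditional on no erasure, and it lies in $[0,1]$.

*The i.i.d. learner.* The learner measures in the standard basis. Let $w(u)$ be the probability that the public symbol lies in $C_u$.

Sets $C_u$ at different depths are disjoint. Two distinct sets at the same depth meet for at most $r-1$ values of $a$, and $a$ is uniform given the depth. By the Bonferroni inequality and (2), a union of $L\le4/\alpha$ paths has weight at most
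$$1+\binom L2\frac{r-1}{q}\le2.$$
So Lemma 9 applies.

The quantity $W(\kappa,j)$ is the probability that three conditions hold together.

- The depth is at least $j$. These events have VC dimension at most one.
- The remainder agrees with $\kappa$. These events have VC dimension at most $r$. Indeed, among $r+1$ symbols, two impose prefix conditions on the same block of $\kappa$, and such conditions are nested or incompatible.
- The hash agrees with $\kappa$. These events have VC dimension at most $r$. Indeed, if $r+1$ affine equations in $r$ unknowns have a common solution, one of them follows from the others.

By Sauer's lemma, the intersections have VC dimension $O(r)$. So $O(k/\alpha^2)$ copies give the list of Lemma 9 with probability $0.9$.

For a listed leaf $\lambda$, consider two classes of events on unerased samples, both indexed by $j$. The first is the union of the terms of $O_\lambda$ at depths below $j$. The second is the event that the public symbol lies in $C_{\lambda_{\le j}}$ and the label differs from $\lambda_{j+1}$. The first class is nested and the second is disjoint, so each has VC dimension at most one. With probability $0.9$, a further $O(k\log(1/\alpha)/\alpha^2)$ copies contain enough unerased samples to estimate all these probabilities within $\alpha$, for all listed leaves.

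Split $O_\kappa$ at depth $j(\kappa)$. The earlier terms form an event of the first class, and the term at that depth, if there is one, is an event of the second class. The later terms contribute at most $3\alpha$. The total error is below $\varepsilon$, so $N_{\rm iid}(\varepsilon)\le C\varepsilon^{-3}k$.

*Two adversarial sources.* After emitting a diagonal state $\rho_t$ and seeing $E_t$, a source can privately draw a symbol $X_t$ with
$$\mathbb P(X_t=x)=\frac{(\rho_t)_{xx}(E_t)_{xx}}{\operatorname{tr}(E_t\rho_t)}.$$
The pair $(X_t,E_t)$ then has the same law as if $X_t$ had been drawn from $\rho_t$ first and the learner had measured $|X_t\rangle$.

Both of our sources do this. Each starts at the root and, whenever $X_t$ has an unerased label, moves to the child named by that label. After reaching a leaf, each emits the same fixed state.

- Source 1 draws a uniform leaf $\kappa$ in advance. At the node $\kappa_{\le j}$, it emits $\rho_{\kappa_{\le j},\kappa_{j+1}}$.
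- Source 2 emits $\frac12(\rho_{u,0}+\rho_{u,1})$ at the node $u$. At the end, it extends its node to a uniform leaf $\kappa$.

For Source 1, the next bit of $\kappa$ remains uniform and has no effect on the symbols until an unerased label displays it. Hence $(\kappa,X_1,\dots,X_n)$ has the same law for both sources. The learner's estimate $\hat o$ of $O_\kappa$ therefore has the same law as well.

By Markov's inequality, a leaf is reached with probability at most $n/(km)$. If none is reached, then $O_\kappa(\bar\rho_n)$ equals $1$ for Source 1 and $1/2$ for Source 2. A learner with accuracy $1/5$ on both sources must satisfy
$$\mathbb P(\hat o\ge0.8)\ge\frac23-\frac n{km},\qquad\mathbb P(\hat o\le0.7)\ge\frac23-\frac n{km}.$$
These events are disjoint, so $n\ge km/6$. The claim follows from (2). ∎

## Appendix E. Upper bound for Rehearse

Let $\Lambda$ be the measure on transcripts of $\mathcal A$ obtained by composing the law of its seed with the kernels $\nu_1,\dots,\nu_k$. Its total mass is $d^k$. On i.i.d. copies of $\rho$, the transcript law $\mathbb P_\rho$ has density $\prod_sp_\rho(E_s)\le1$ with respect to $\Lambda$.

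By dominated convergence, $H_\sigma(\rho)$ is jointly continuous in $(\sigma,\rho)$. It is also nonnegative, convex in $\rho$, and zero at $\rho=\sigma$.

**Lemma 10 (Wrong medians are detectable).** *Under the hypothesis of Theorem 6, for all $\rho,\sigma\in\mathcal S$ and $O\in\mathcal O$,*
$$|O(\rho)-c_O(\sigma)|\le\varepsilon+H_\sigma(\rho)/\eta.$$

**Proof.** Write $H=H_\sigma(\rho)$, and suppose first that $kH\le1/3000$. We need a form of Hellinger subadditivity (compare Jayram, 2009), which we prove directly. Under $\mathbb P_\sigma$, define
$$R_s=\prod_{i\le s}\sqrt{\frac{p_\rho(E_i)}{p_\sigma(E_i)}},\qquad h_s=1-\int\sqrt{p_\rho p_\sigma}\,d\nu_s.$$
Then $R_s^2$ is a supermartingale, $R_s$ has conditional mean $R_{s-1}(1-h_s)$, and $\sum_s\mathbb E_\sigma h_s=kH$.

Let $\tau$ be the first $s$ with $|R_s-1|>0.1$, or $k$ if there is none. By optional stopping,
$$\mathbb E_\sigma(R_\tau-1)^2\le2(1-\mathbb E_\sigma R_\tau)=2\,\mathbb E_\sigma\sum_{s\le\tau}R_{s-1}h_s\le2.2\,kH.$$
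Thus $\mathbb P_\sigma(R_k<0.9)\le220kH<0.074$. For any event $G$ with $\mathbb P_\sigma(G)\ge1/2$, it follows that
$$\mathbb P_\rho(G)\ge\mathbb E_\sigma[R_k^2\mathbf 1_G]\ge0.81\cdot0.426>\tfrac13.$$
Apply this to the event that the estimate of $\mathcal A$ is at most $c_O(\sigma)$, and to the event that it is at least $c_O(\sigma)$. Each must intersect the event that the estimate is within $\varepsilon$ of $O(\rho)$. Hence $|O(\rho)-c_O(\sigma)|\le\varepsilon$.

Now suppose that $kH>1/3000$, and put $x=1/(3000kH)<1$. By convexity, the first case applies to $\sigma+x(\rho-\sigma)$. It also applies to $\sigma$. Therefore $x|O(\rho)-O(\sigma)|\le2\varepsilon$, and
$$|O(\rho)-c_O(\sigma)|\le\varepsilon+2\varepsilon/x=\varepsilon+H/\eta.\qquad∎$$

For $f=\pm O$, write $c_f=\pm c_O$.

**Lemma 11 (One round).** *Let $\sigma$ lie in the relative interior of $\mathcal S$, and let $\sigma^f$ maximize $\eta f-2H_\sigma$ over $\mathcal S$. Measure any $\rho\in\mathcal S$ with $\mu_\sigma$. Then $p_\sigma(E)$ and $p_{\sigma^f}(E)$ are almost surely positive, and*
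$$\mathbb E\sqrt{\frac{p_\sigma(E)}{p_{\sigma^f}(E)}}\le\exp\big(-\eta\,(f(\rho)-c_f(\sigma)-\varepsilon)\big).$$

**Proof.** A nonnegative affine function that vanishes at a relative interior point vanishes on all of $\mathcal S$. So $p_\sigma(E)=0$ implies $p_\rho(E)=0$, and we may restrict all integrals to $\{p_\sigma>0\}$.

Compare $\sigma^f$ with $(1-x)\sigma^f+x\rho$ for $x\in(0,1]$. Optimality gives
$$\eta\big(f(\rho)-f(\sigma^f)\big)+2\int\sqrt{p_\sigma}\;\frac{\sqrt{(1-x)p_{\sigma^f}+xp_\rho}-\sqrt{p_{\sigma^f}}}{x}\,d\mu_\sigma\le0.$$
The quotient is at least $-1$, and by concavity it increases as $x\downarrow0$. So monotone convergence applies.

First take $\rho=\sigma$. The quotient tends to $+\infty$ wherever $p_{\sigma^f}=0$, so this set is null. For general $\rho$, the limit then reads
$$\int p_\rho\sqrt{\frac{p_\sigma}{p_{\sigma^f}}}\,d\mu_\sigma\le1-H_\sigma(\sigma^f)+\eta f(\sigma^f)-\eta f(\rho).$$
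By Lemma 10, $\eta f(\sigma^f)-H_\sigma(\sigma^f)\le\eta(c_f(\sigma)+\varepsilon)$. The inequality $1+z\le e^z$ completes the proof. ∎

**Proof of Theorem 6.** *The fixed point exists.* Given a tuple $(\sigma^f)_f\in\mathcal S^{2M}$, form $\sigma$ by the first equation in (1). Map the tuple to the product of the sets of maximizers in the second equation. By continuity and concavity, this correspondence has a closed graph and nonempty compact convex values. Kakutani's theorem gives a fixed point.

The set of fixed points is compact and has a closed graph in $w_t$, so its lexicographically first element is a measurable choice. Since $\gamma_t>0$, the state $\sigma_t$ lies in the relative interior of $\mathcal S$. By Lemma 11, the update is almost surely well defined.

*The likelihood ratios cannot grow much.* Put $r_t^f=p_{\sigma_t^f}(E_t)/p_{\sigma_t}(E_t)$. The first equation in (1) gives $\sum_fw_t(f)r_t^f\le1/(1-\gamma_t)$. Hence
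$$w_{t+1}(f)\ge(1-\gamma_t)\,w_t(f)\,r_t^f.$$
Since $\prod_{t\ge1}(1-\gamma_t)=1/2$ and $w_{n+1}(f)\le1$, we obtain
$$\prod_{t\le n}r_t^f\le4M\qquad\text{for all }n\text{ and }f.\tag{3}$$

*Underestimation forces them to grow.* Condition on the past and on the source's randomness, which together determine $\rho_t$. The learner's coins are fresh, so $E_t$ is the outcome of $\mu_{\sigma_t}$ on $\rho_t$. By Lemma 11,
$$Z_n^f=\prod_{t\le n}(r_t^f)^{-1/2}\exp\big(\eta\,(f(\rho_t)-c_f(\sigma_t)-\varepsilon)\big)$$
is a nonnegative supermartingale starting at one.

By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $Z_n^f\le2M/\delta$ for all $n$ and $f$. On this event, (3) gives
$$\eta\sum_{t\le n}\big(f(\rho_t)-c_f(\sigma_t)-\varepsilon\big)\le\log\frac{2M}\delta+\frac12\log(4M)\le\frac32\log\frac{4M}\delta.$$
Divide by $\eta n$ and use both signs of each observable. ∎

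**Proof of Corollary 7.** Let $\mathcal A$ attain $N_{\rm iid}(\varepsilon)=k$. Suppose that $\xi_1,\dots,\xi_K\in\mathcal S$ are pairwise more than $2\varepsilon$ apart in $\|\cdot\|_{\mathcal O}$. The events $G_i$ that the output of $\mathcal A$ is $\varepsilon$-accurate for $\xi_i$ are disjoint. Therefore
$$\tfrac23K\le\sum_i\mathbb P_{\xi_i}(G_i)\le\sum_i\Lambda(G_i)\le d^k.$$
Take a maximal such set, which is a $2\varepsilon$-net of $\mathcal S$. For each pair $(i,j)$, choose an observable $O_{ij}$ attaining $\|\xi_i-\xi_j\|_{\mathcal O}$. Run Rehearse on these at most $K^2\le\frac94d^{2k}$ observables, and return $\hat\rho=\frac1n\sum_t\sigma_t$.

For the stated $n$, Theorem 6 gives error at most $2\varepsilon$ on each $O_{ij}$, with probability at least $1-\delta$. Lemma 10 gives $|O_{ij}(\sigma_t)-c_{O_{ij}}(\sigma_t)|\le\varepsilon$. Thus $|O_{ij}(\hat\rho-\bar\rho_n)|\le3\varepsilon$ for all $i,j$.

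Choose $\xi_i$ within $2\varepsilon$ of $\hat\rho$ and $\xi_j$ within $2\varepsilon$ of $\bar\rho_n$. Then
$$\|\hat\rho-\bar\rho_n\|_{\mathcal O}\le4\varepsilon+|O_{ij}(\xi_i-\xi_j)|\le8\varepsilon+|O_{ij}(\hat\rho-\bar\rho_n)|\le11\varepsilon.$$
Taking $\delta=1/3$ here and in Theorem 6 gives the bound on $N_{\rm adv}$. ∎
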